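# Sampling Errors of Automata Specifications for Nondegenerate Stochastic Hybrid Systems with Polyhedral Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier-based synthesis for continuous-time stochastic hybrid systems runs a finite automaton on the trace of a trajectory. Under nondegenerate noise, no finite trace exists once the trajectory touches a border between two labels. We ask what the automaton computes when it reads samples instead, with mean spacing $h\to0$. We assume bounded drift and switching rates, bounded Lipschitz uniformly elliptic diffusion, bi-Lipschitz jumps and polyhedral labels.

For Poisson sampling we prove a decidable trichotomy that depends only on the automaton and the labeling. Either no function of the trajectory predicts the automaton's transition in the limit, or one does with error probability of order $1/\log(1/h)$, or one does with error $O(h^\alpha)$. The upper bounds are uniform over policies. The lower bounds hold for suitable initial states and for policies that ignore the sampler. For such policies we also find the limit law, in terms of matrix square roots. For LTL without the next operator the first case never occurs, and the remaining dichotomy also holds for periodic sampling. Both rates occur in a Kuramoto network.

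## 1. Introduction

**Motivations and State of the Art.** Nejati, Soudjani and Zamani [NSZ20] synthesize controllers for continuous-time stochastic hybrid systems (ct-SHS) against specifications given by deterministic finite automata (DFA). As in the deterministic theory [WTL16], the DFA reads the finite list of labels that a trajectory passes through. However, a nondegenerate diffusion that touches a border crosses it infinitely often at once. This obstacle is pointed out in [KMMS26], where a trace is restored by giving the labeling hysteresis.

A digital monitor keeps the labeling and simply reads samples. What does it compute as sampling becomes faster, and how quickly does its answer settle? For invariance, the classical error is of order $\sqrt h$ [Gob00]. For metric temporal logic, [IYK23] proves convergence for scalar diffusions and formulas without until or nesting, and gives a counterexample with nested timed operators. We know of no classification or rate for general automata.

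**Contributions.** We consider uniformly elliptic ct-SHS with polyhedral labels (Assumptions 1 and 2). We replace the trace by a finite *itinerary*, which records walls as well as cells.

First, for Poisson sampling and policies that ignore the sampler, we show that every DFA behaves in the limit as an explicit probabilistic automaton reading the itinerary (Theorem 4.1).

Second, we classify the error of Poisson sampling (Theorem 5.3). A condition at cells and walls decides whether the limit is a function of the trajectory. A condition at faces of codimension two decides between polynomial convergence and, for suitable initial states, logarithmic convergence.

Third, for next-free LTL we obtain the same dichotomy of rates for periodic sampling and all policies (Corollary 5.4). Proofs are collected in the Appendix.

**Related Work.** A Poisson-sampled DFA is a fast Markov chain with state-dependent rates. Theorem 4.1 is thus related to averaging with several invariant measures [FK20], here with discontinuous rates. Its proof borrows the idea of zooming in at a random time from [AGP95]. Extra randomness in a scaling limit also appears in [War99], and convergence laws for random words appear in [Lyn93]. The logarithmic probability that planar Brownian motion approaches a point is classical [Spi58]. Our contribution is to determine which automata are affected by such approaches.

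## 2. Continuous-Time Stochastic Hybrid Systems

### 2.1. Notation

Vectors carry the Euclidean norm $|\cdot|$, and $\|X\|$ is the largest absolute row sum of a matrix. The horizon $\mathcal T$ is fixed. Positive constants $c,C$ may change between occurrences. They may depend on the system, automaton, labeling, horizon and initial state, but never on $h$ or the policy. Bounds in $h$ are asserted for all sufficiently small $h$.

### 2.2. Preliminaries

We work with a filtration $\mathbb F=(\mathcal F_t)$ satisfying the usual conditions. It carries an $\mathbb F$-Brownian motion $\mathbb W$ and independent $\mathbb F$-Poisson processes: the components of $\mathbb P$, a switching clock and, when needed, a sampler.

### 2.3. Systems and Samplers

**Definition 2.1.** A ct-SHS has a state $\xi(t)\in\mathbb R^n$ and a mode $\mathbf p(t)$ in a finite set, with
$$
\mathsf d\xi(t)=f_{\mathbf p(t)}(\xi(t),\nu(t))\,\mathsf dt+\sigma_{\mathbf p(t)}(\xi(t))\,\mathsf d\mathbb W_t+\rho_{\mathbf p(t-)}(\xi(t-))\,\mathsf d\mathbb P_t,\qquad \xi(0)=x_0 .
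$$
The mode switches at bounded state-dependent rates, realized by thinning the switching clock. An *event* is a jump time of $\mathbb P$ or of this clock. A *policy* is a progressively measurable input $\nu$ for which a solution exists.

**Assumption 1.** Each $f_p$ is bounded. Each $\sigma_p$ is bounded and Lipschitz, with $\sigma_p\sigma_p^T\succeq cI$. Each jump map $x\mapsto x+\rho_p(x)\mathsf e_j$ is bi-Lipschitz, where $\mathsf e_j$ is the $j$-th unit vector.

**Definition 2.2.** The *periodic sampler* reads the state at times $h,2h,\dots$. The *Poisson sampler* reads it at the points of a Poisson process of rate $1/h$. A policy is *clock-free* if the closed loop does not depend on $h$ and is independent of the sampler.

General policies may use the samples, for instance through the current location of the monitor.

## 3. Logic Specifications and Itineraries

Let $\mathcal A=(Q,q_0,\mathcal{AP},Q_{\rm acc},\mathsf t)$ be a DFA. For a letter $a$, let $M_a$ be the 0–1 matrix with $M_a(q,q')=1$ exactly when $\mathsf t(q,a)=q'$. For a word $w$, let $M_w$ be the product of the matrices of its letters. The DFA is *counter-free* if no word permutes a subset of $Q$ nontrivially.

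Given a labeling $\mathsf L:\mathbb R^n\to\mathcal{AP}$, we write $M^h$ for the matrix of the word sampled during $(0,\mathcal T]$.

**Assumption 2.** There is a finite nonempty family $\mathcal H$ of affine hyperplanes such that $\mathsf L$ is constant on each component of the complement of their union. The point $x_0$ lies in one of these components.

The relatively open faces of this arrangement of codimension $0$, $1$ and $2$ are called *cells*, *walls* and *ridges*. A *flat* is a nonempty intersection of members of $\mathcal H$. We write $d(x)$ for the distance to $\bigcup\mathcal H$, and $d_F(x)$ for the distance to a flat $F$.

**Definition 3.1.** Let $\xi(s)$ and $\xi(t)$ lie in cells. A *contact* is a time at which $d(\xi)=0$. A *visit* is a maximal subinterval of $[s,t]$ that begins and ends with contacts, contains no event, and has all its contacts in one wall. Visits and events cut the remaining time into *sojourns*, each spent in one cell. The *itinerary* on $[s,t]$ lists, in order, the cells of the sojourns and the walls of the visits.

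**Lemma 3.2.** *Under Assumptions 1 and 2, the following holds almost surely on $[0,\mathcal T]$. The trajectory avoids all flats of codimension at least two. It lies in a cell at time $\mathcal T$, at every sample, and on both sides of every event. All its itineraries are finite.*

## 4. The Limit Law

Write $1-\sqrt{1-s}=\sum_{k\ge1}\omega_ks^k$, so that $\omega_k>0$ and $\sum\omega_k=1$. Put
$$
S_a:=\sqrt{I-M_a}:=I-\sum_{k\ge1}\omega_kM_a^k .
$$
Then $S_a^2=I-M_a$, and $-S_a$ generates a Markov chain on $Q$. Define
$$
\Pi_{ab}:=\lim_{t\to\infty}e^{-t(S_a+S_b)},\qquad \Pi_a:=\Pi_{aa}=\lim_{t\to\infty}e^{t(M_a-I)} . \tag{4.1}
$$
Both expressions for $\Pi_a$ give the spectral projection of $M_a$ at $1$.

The recurrent classes of $-(S_a+S_b)$ are the bottom strongly connected components of the graph of $a$- and $b$-transitions. Thus $\Pi_{ab}(q,q')>0$ exactly when $q'$ is recurrent and reachable from $q$ in that graph. The rows of $\Pi_{ab}$ indexed by one recurrent class coincide and are supported on it.

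Assign $\Pi_a$ to a cell labeled $a$, and $\Pi_{ab}$ to a wall whose sides are labeled $a$ and $b$. Let $\Pi_{s,t}$ be the product of these matrices along the itinerary on $[s,t]$, and set $\Pi(\xi):=\Pi_{0,\mathcal T}$. Since $\Pi_a^2=\Pi_a$ and $\Pi_{ab}\Pi_a\Pi_{ab}=\Pi_{ab}$,
$$
\Pi_{s,u}=\Pi_{s,t}\Pi_{t,u}\quad\text{whenever }\xi(s),\xi(t),\xi(u)\text{ lie in cells}. \tag{4.2}
$$
For the same reason, events that do not move the state have no effect on the product.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, with the Poisson sampler and a clock-free policy. For every DFA and every bounded measurable function $Z$ of the trajectory,*
$$
\lim_{h\to0}\mathbb E[ZM^h]=\mathbb E[Z\,\Pi(\xi)] .
$$

The dynamics therefore affect the limit only through the law of the itinerary.

**Running Example.** Take one wall, no jumps, and a start on the side labeled $a$. The matrix $e^{-t(S_a+S_b)}$ is the mean of $M_w$ over words made of a Poisson number of independent blocks, each equal to $a^k$ or $b^k$ with probability $\omega_k/2$. As $t\to\infty$, the first run of $b$ consists of a geometric number of blocks. Its length has generating function
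$$
\frac{1-\sqrt{1-s}}{1+\sqrt{1-s}} .
$$
Given that the wall is reached, this run has length one with limiting probability $1/4$. It has even length with limiting probability $\sqrt2-1$. Neither property is decided by the trajectory.

## 5. Classification of the Sampling Error

**Definition 5.1.** The DFA is *determinate* for the labeling if the following are 0–1 matrices:

- $\Pi_a$, for every label $a$ of a cell;
- $\Pi_{a_1}\Pi_{ab}\Pi_{a_2}$, for every wall with labels $a,b$ and all $a_1,a_2\in\{a,b\}$.

In that case $\Pi(\xi)$ is a map from $Q$ to $Q$. We write $\xi\models\mathcal A$ if it sends $q_0$ into $Q_{\rm acc}$, and we put
$$
\operatorname{err}(h):=\Pr\{M^h\ne\Pi(\xi)\}.
$$

**Definition 5.2.** Let $\mathcal A$ be determinate and let $R$ be a ridge. A face is *around* $R$ if its closure contains $R$. Let $\mathcal M_R$ be the monoid generated by the $M_a$, where $a$ ranges over the labels of cells around $R$.

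A *loop* is a sequence $D_0,V_1,D_1,\dots,V_l,D_l=D_0$ of cells and walls around $R$ in which $V_i$ is adjacent to $D_{i-1}$ and $D_i$. These two cells may coincide. The ridge is *erasing* if the product $E$ of the matrices (4.1) along some loop satisfies
$$
EXE=E\qquad\text{for all }X\in\mathcal M_R . \tag{5.1}
$$

Both properties are decidable. Determinacy depends only on the zero patterns described after (4.1). Loop matrices belong to the finite monoid $\mathcal M_R$, by (8.4) below, so they can be enumerated by a search over pairs of a cell and a matrix.

**Theorem 5.3.** *Let Assumptions 1 and 2 hold, with the Poisson sampler. Exactly one of the following cases occurs.*

1. *The DFA is not determinate. Then there is a cell such that, for every $x_0$ in it, every clock-free policy and every measurable function $\Phi$ of the trajectory,*
$$\liminf_{h\to0}\Pr\{M^h\ne\Phi\}>0 .$$

2. *The DFA is determinate and some ridge is not erasing. Then every policy satisfies*
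$$\operatorname{err}(h)\le \frac{C}{\log(1/h)} .$$
*For $x_0$ in a nonempty open set, every clock-free policy satisfies $\operatorname{err}(h)\ge c/\log(1/h)$.*

3. *The DFA is determinate and every ridge is erasing. Then there is $\alpha>0$ such that every policy satisfies $\operatorname{err}(h)\le Ch^\alpha$.*

*Both upper bounds also hold for the periodic sampler. If the DFA is counter-free, the lower bound in case 2 holds for both samplers and all policies.*

Within distance $\sqrt h$ of a ridge, the samples can spell any word in the surrounding labels. On its way in and out, however, the trajectory performs any prescribed loop with high probability. Under (5.1), these two loops erase whatever was read between them.

**Corollary 5.4.** *Let Assumptions 1 and 2 hold, and let $\mathcal A$ be the minimal DFA of a next-free LTL formula on finite words. Then $\mathcal A$ is determinate, and the conclusions of case 2 or case 3 hold for both samplers and all policies. A ridge is erasing if at most two labels occur around it. All ridges are erasing if $\mathcal A$ has no cycles other than self-loops.*

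**Remark 5.5.** The upper bounds are uniform in the policy. They therefore also bound the difference between the optimal probability of $\xi\models\mathcal A$ and the optimal probability that the sampled word is accepted. The lower bounds concern the whole transition $M^h$. The next section gives an example in which acceptance itself has logarithmic error.

## 6. Case Study

Consider the network of $N\ge2$ Kuramoto oscillators in [NSZ20], with phases in $\mathbb R$ and inputs in a bounded set. Its diffusion matrices are constant and invertible, and each jump translates one coordinate. Assumption 1 therefore holds.

The labeled regions are six boxes and their common complement. The boxes are disjoint, except that
$$
X^2=\left[\tfrac{5.7\pi}{6},\pi\right]^N\quad\text{and}\quad X^3=\left[\pi,\tfrac{6.2\pi}{6}\right]^N
$$
share a corner. Their labels are $\bar p_2$ and $\bar p_3$.

The specification used in [NSZ20] is next-free, and its DFA has no cycles other than self-loops. Its sampling error is polynomially small for every $N$. For $N\ge3$, no ridge lies in two boxes, so the same holds for every next-free formula.

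Now let $N=2$, and forbid a direct passage from $X^2$ to $X^3$:
$$
\varphi=\square\neg\big(\bar p_2\wedge(\bar p_2\,\mathsf U\,\bar p_3)\big).
$$
No wall or jump connects the interiors of these boxes. Hence $\xi\models\varphi$ almost surely, under every policy.

The corner is now a ridge. The word $\bar p_2\bar p_3$ sends every location to the rejecting sink, whereas no loop sends $q_0$ there. The ridge is therefore not erasing. The proof of the counter-free lower bound, applied to this word, and the upper bound give
$$
\frac{c}{\log(1/h)}\le\Pr\{\text{the sampled word violates }\varphi\}\le\frac{C}{\log(1/h)} .
$$
This holds for initial states in cells near the corner, for both samplers and all policies. As $\varepsilon\to0$, reducing false alarms to probability $\varepsilon$ by refining the sampling requires $e^{\Theta(1/\varepsilon)}$ samples.

## 7. Conclusion

For nondegenerate ct-SHS with polyhedral labels, finite algebraic tests decide whether a Poisson-sampled automaton computes a property of the trajectory, and whether it does so at a polynomial rate. For next-free LTL, the classification also covers periodic sampling. We have not optimized $\alpha$, proved the periodic lower bounds for arbitrary DFA, or treated degenerate noise and curved borders.

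## References

[AGP95] S. Asmussen, P. Glynn, J. Pitman. Discretization error in simulation of one-dimensional reflecting Brownian motion. *Ann. Appl. Probab.* 5, 1995.

[DG08] V. Diekert, P. Gastin. First-order definable languages. In *Logic and Automata: History and Perspectives*, 2008.

[FK20] M. Freidlin, L. Koralov. Averaging in the case of multiple invariant measures for the fast system. arXiv:2002.10019.

[Gob00] E. Gobet. Weak approximation of killed diffusion using Euler schemes. *Stochastic Process. Appl.* 87, 2000.

[IYK23] M. Ikeda, Y. Yamagata, T. Kihara. On the metric temporal logic for continuous stochastic processes. arXiv:2308.00984.

[KMMS26] A. Bahari Kordabad, R. Majumdar, M. H. Mamduhi, S. Soudjani. Complete certificates for temporal specifications on stochastic differential equations. arXiv:2611.41713.

[Lyn93] J. F. Lynch. Convergence laws for random words. *Australas. J. Combin.* 7, 1993.

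[NSZ20] A. Nejati, S. Soudjani, M. Zamani. Compositional construction of control barrier functions for continuous-time stochastic hybrid systems. arXiv:2012.07296.

[RY99] D. Revuz, M. Yor. *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

[Spi58] F. Spitzer. Some theorems concerning 2-dimensional Brownian motion. *Trans. Amer. Math. Soc.* 87, 1958.

[War99] J. Warren. Splitting: Tanaka's SDE revisited. Preprint, 1999.

[WTL16] T. Wongpiromsarn, U. Topcu, A. Lamperski. Automata theory meets barrier certificates: temporal logic verification of nonlinear systems. *IEEE Trans. Automat. Control* 61, 2016.

## 8. Appendix

Assumptions 1 and 2 hold throughout. Write $\xi^c(t)=\int_0^tf\,\mathsf ds+\int_0^t\sigma\,\mathsf d\mathbb W$ for the continuous part of the motion.

**Lemma 8.1.** *The following estimates hold for all policies.*

(a) *Fix $u,K,\epsilon>0$. Let $\theta$ be a finite stopping time and let $0<s\le1$. Let $\phi:[0,u]\to\mathbb R^n$ be an $\mathcal F_\theta$-measurable $K$-Lipschitz curve with $\phi(0)=0$. Given $\mathcal F_\theta$, with probability at least $c=c(u,K,\epsilon)$ there is no event in $(\theta,\theta+s^2u]$ and*
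$$
\sup_{t\le u}\big|\xi^c(\theta+s^2t)-\xi^c(\theta)-s\phi(t)\big|<\epsilon s .
$$

(b) *Except with probability $Cu$, the oscillation of $\xi^c$ on every subinterval of $[0,\mathcal T]$ of length $u$ is at most $u^{2/5}$.*

(c) *For $r\le1$ and $t\ge r^{4/3}$, we have $\Pr\{d(\xi(t))\le r\}\le Cr^{1/3}$. The expected number of events in $[0,\mathcal T]$ with $d(\xi)\le r$ on either side is at most $Cr^{1/3}$.*

*Proof.* (a) This is a uniform form of the support theorem. Condition on the absence of events, which leaves $\mathbb W$ Brownian. After rescaling and subtracting $\phi$, the process has bounded drift. Girsanov's theorem and Cauchy–Schwarz reduce the claim to a martingale $Y$ with bounded, uniformly elliptic covariance. For large $C$, Itô's formula shows that $e^{Ct}(\epsilon^2-|Y_t|^2)^2$ is a submartingale until $|Y|=\epsilon$. So $Y$ stays in the ball up to time $u$ with probability at least $e^{-Cu}$.

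(b) Apply the exponential martingale inequality on $O(1/u)$ intervals.

(c) Let $u=r^{4/3}$, and let $J$ be the identity or a jump map. An event falls in $(t-u,t]$ with probability at most $Cu$. Otherwise $\xi(t)$ differs from
$$
G=\xi(t-u)+\sigma_{\mathbf p(t-u)}(\xi(t-u))(\mathbb W_t-\mathbb W_{t-u})
$$
by an error of mean norm at most $Cu$. Given $\mathcal F_{t-u}$, the density of $J(G)$ is at most $Cu^{-n/2}e^{-c|x-J(\xi(t-u))|^2/u}$. Hence
$$
\Pr\{d(J(\xi(t)))\le r\}\le C\big(u+u/r+r/\sqrt u\big)\le Cr^{1/3}.
$$
Integrating against the constant event rates proves the second statement. ∎

We will use (a), with $s=\sqrt h$, to *spell* a word of fixed length $l$ during $[\theta,\theta+(l+2)h]$. For the periodic sampler, prescribe the values of $\phi$ at $l$ consecutive sampling times after $\theta+h$. For the Poisson sampler, first require exactly one sample in each interval $\theta+h[i,i+\frac12]$, $1\le i\le l$, and no others. Then take $\phi$ constant on these intervals. This conditioning has fixed positive probability and leaves $\mathbb W$ Brownian. In both cases, with probability at least $c$, consecutive samples fall within $\epsilon\sqrt h$ of prescribed displacements of size $O(\sqrt h)$.

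**Lemma 8.2.** *Let $F$ be a flat of codimension $k\ge2$, and let $r$ be small.*

(a) *The probability that $d_F(\xi)\le r$ at some time in $[0,\mathcal T]$ is at most $C/\log(1/r)$ if $k=2$, and at most $Cr^{1/4}$ if $k\ge3$.*

(b) *If $k=2$ and $K$ is a large constant, the expected number of passages of $d_F(\xi)$ from $[Kr,\infty)$ to $[0,r]$ during $[0,\mathcal T]$ is at most $C\log(1/r)$.*

(c) *Let $k=2$, let $O'$ be a ball centered on $F$, and let $x_0$ be close enough to its center. Condition on having no event in $[0,\mathcal T]$. Then, with probability at least $1/\log(1/r)$, the distance $d_F(\xi)$ reaches $r$ before time $\mathcal T/2$ and before $\xi$ leaves $O'$.*

*Proof.* We construct barrier functions. Let $y\in\mathbb R^k$ be orthonormal coordinates normal to $F$, so that $d_F=|y|$. Let $\Gamma(x)$ be the $y$-block of $\sigma_p\sigma_p^T$, and let $\tilde\Gamma(x)$ be its smooth mollification at scale $|y|$. Since $\Gamma$ is Lipschitz,
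$$
\tilde\Gamma-\Gamma=O(|y|),\qquad \partial\tilde\Gamma=O(1),\qquad \partial^2\tilde\Gamma=O(1/|y|).
$$
Put $\ell=(y^T\tilde\Gamma^{-1}y)^{1/2}$, which is comparable to $|y|$.

Let $\mathcal L$ be the drift and diffusion part of the generator, for any input. With $\tilde\Gamma$ frozen, $\operatorname{Tr}(\tilde\Gamma\partial_y^2)$ acts on functions of $\ell$ as the radial Laplacian in dimension $k$. The remaining terms are of lower order by a factor $O(|y|)$. For bounded $|y|>0$ this gives
$$
\begin{aligned}
&|\mathcal L\log\ell|\le C/|y|,\qquad \mathcal L|y|\ge c/|y|-C &&(k=2),\\
&\mathcal L\ell^{-1/4}\le-c|y|^{-9/4}+C|y|^{-5/4} &&(k\ge3).
\end{aligned}\tag{8.1}
$$

Let $\chi(|y|)$ be a smooth cutoff equal to one near $F$. Define
$$
\mathcal B_p=\chi\cdot(-\log\ell-C_1|y|)+C_2\quad(k=2),\qquad \mathcal B_p=\chi\,\ell^{-1/4}\quad(k\ge3).
$$
For suitable $C_1,C_2$, we have $\mathcal B_p\ge0$ and $\mathcal L\mathcal B_p\le C$ off $F$.

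An event at time $s$ raises $\mathcal B_{\mathbf p}(\xi)$ by at most $C(1+d(\xi(s))^{-1/4})$. By Lemma 8.1(c), these increases have bounded expected sum. So $\mathcal B_{\mathbf p}(\xi)$ is a local supermartingale plus an increasing process of mean at most $C$. Stopping when $d_F\le r$ proves (a).

For $k=2$, we have $\mathcal B_p=\log^+(1/d_F)+O(1)$. For large $K$, each passage in (b) is therefore an upcrossing of a fixed interval $[\lambda,\lambda+1]$ with $\lambda=O(\log(1/r))$. Doob's upcrossing strategy gains at least the number of upcrossings minus $\lambda$. Its expected gain is at most $C$, by Fatou's lemma. This proves (b).

For (c), choose a smooth $\zeta(t,x)\in[0,1]$ that vanishes for $t\ge\mathcal T/2$ and outside $O'$, and equals one at time $0$ near the center. By (8.1), the function $v=-\zeta\log\ell+C_1|y|$ satisfies $(\partial_t+\mathcal L)v\ge-C$ on $O'\setminus F$ when $C_1$ is large. Stop at time $\mathcal T/2$, on leaving $O'$, or on reaching distance $r$. If $\pi_r$ is the probability in (c), we obtain
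$$
\pi_r\log(1/r)\ge\log(1/d_F(x_0))-C,
$$
with $C$ independent of $x_0$. The right side exceeds one near the center. ∎

***Proof* (Lemma 3.2).** Let $r\to0$ in Lemmas 8.1(c) and 8.2(a). Poisson samples are handled by integrating against their rate. This proves the first two assertions.

There are finitely many events, and contacts do not accumulate at them. Infinitely many visits would therefore accumulate at a continuity time at which $\xi$ lies in the closures of two distinct walls. Such a point lies in a flat of codimension two, which is impossible. ∎

***Proof* (Theorem 4.1).** Given the trajectory, the mean of $M^h$ is $U_{0,\mathcal T}$, where
$$
\partial_tU_{s,t}=h^{-1}U_{s,t}(M_{\mathsf L(\xi(t))}-I),\qquad U_{s,s}=I .
$$
Across a sojourn labeled $a$, this matrix tends to $\Pi_a$. It remains to treat visits.

*Step 1: only the ends of a visit matter.* Fix labels $a,b$ and write $\Pi=\Pi_{ab}$. For a stochastic matrix $X$, let $\varepsilon_+(X)$ be the largest mass that a row gives to transient locations. Let $\varepsilon_-(X)$ be the largest $\ell^1$ distance between two rows indexed by the same recurrent class. If $X_+,X,X_-$ are stochastic and preserve each recurrent class, then
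$$
\|X_+XX_--X_+\Pi X_-\|\le2\varepsilon_+(X_+)+\varepsilon_-(X_-). \tag{8.2}
$$
Indeed, for recurrent $q$, the $q$-th rows of $X$ and $\Pi$ are probability vectors on the same class.

*Step 2: a Brownian computation.* Let $\beta$ be a standard Brownian motion from zero. Put $m(y)=a$ for $y\ge0$ and $m(y)=b$ otherwise. Starting from $I$, solve
$$
\dot U^+_t=U^+_t(M_{m(\beta_t)}-I),\qquad \dot U^-_t=(M_{m(\beta_t)}-I)U^-_t .
$$

By recurrence, infinitely many intervals $[j,j+1]$ contain, in order, $2|Q|$ subintervals of length $1/(8|Q|)$ on which $\beta$ has alternating constant signs. Across such an interval, the propagator has entry at least $c$ at $(q,q')$ whenever $q'$ is reachable from $q$. The nonincreasing quantities $\varepsilon_+(U_t^+)$ and $\varepsilon_-(U_t^-)$ then shrink by a factor $1-c$. Hence both tend to zero almost surely.

Define the stochastic matrices
$$
\Psi(y)=\exp\big(-\sqrt2\,|y|\,S_{m(y)}\big).
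$$
Away from zero,
$$
\tfrac12\Psi''=(I-M_{m(y)})\Psi=\Psi(I-M_{m(y)}).
$$
At zero, $\Psi'$ jumps by $-\sqrt2(S_a+S_b)$, which $\Pi$ annihilates on both sides. Thus $\Psi\Pi$ and $\Pi\Psi$ are $C^1$ with Lipschitz derivatives.

By Itô's formula, $U_t^+\Psi(\beta_t)\Pi$ and $\Pi\Psi(\beta_t)U_t^-$ are bounded martingales starting at $\Pi$. They differ from $U_t^+\Pi$ and $\Pi U_t^-$ by at most $2\varepsilon_+(U_t^+)$ and $\varepsilon_-(U_t^-)$, respectively. Since $\Pi^2=\Pi$,
$$
\mathbb E[U_K^+]\,\Pi\,\mathbb E[U_K^-]\longrightarrow\Pi\qquad(K\to\infty). \tag{8.3}
$$

*Step 3: zooming in.* By a countable decomposition, we may assume that $Z$ is supported on a set $\Omega_0$ with the following properties. The itinerary is fixed. Its $i$-th visit $[\tau_i,g_i]$, to a hyperplane $H_i$, lies inside a fixed rational interval $(s_i,t_i)$. The intervals $[s_i,t_i]$ are disjoint and contain no events or other contacts. Let $Y_i$ be the signed distance from $\xi$ to $H_i$.

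We claim that, on $\Omega_0$, the signs of $Y_i(\tau_i+ht)$ and $Y_i(g_i-ht)$ converge jointly in law in $L^1[0,K]$ to the signs of independent Brownian motions. Moreover, the limits are independent of every fixed random variable.

This property is preserved by equivalent changes of measure, so we remove the drift by Girsanov's theorem. Define $\tau_i$ everywhere as the first hit of $H_i$ after $s_i$, capped at $t_i$. The normal increments of $\xi^c$ over $[\tau_i,t_i]$ define pairwise orthogonal continuous martingales. By Knight's theorem [RY99, Ch. V], they are time changes, by their quadratic variations, of independent Brownian motions $\beta_i$ on an extension of the space.

Refine $\Omega_0$ so that $g_i$ corresponds to the last zero $\gamma_i$ of $\beta_i$ before a fixed rational time. The processes
$$
\bar\beta_i(t)=\gamma_i^{-1/2}\beta_i(\gamma_it),\qquad0\le t\le1,
$$
are independent Brownian bridges [RY99, Ch. XII].

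The Gaussian processes $h^{-1/2}\bar\beta_i(ht)$ and $h^{-1/2}\bar\beta_i(1-ht)$ converge in law to Brownian motions. Their covariances with each other, and with fixed values of the bridges, tend to zero. The limits are thus independent of each other and of the bridges. Conditioning on the bridges extends this independence to any fixed random variable.

On $\Omega_0$, the quadratic variation of $Y_i$ has a continuous positive derivative on $[s_i,t_i]$. Undoing the time change therefore rescales each limiting Brownian motion by positive factors independent of it. Given these factors, its sign process still has the standard law. This proves the claim.

Consequently, the matrices $U_{\tau_i,\tau_i+Kh}$ and $U_{g_i-Kh,g_i}$ converge on $\Omega_0$ to independent copies of the corresponding $U_K^+$ and $U_K^-$, independent of $Z$. Apply (8.2) to each visit and let $h\to0$. Then let $K\to\infty$ and use Step 2. ∎

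For the next lemma, assume that $\mathcal A$ is determinate. Call a word over $\{a,b\}$ *full* if it contains every word of length $|Q|^2$ over $\{a,b\}$ as a factor.

Some word of that length sends every location to a recurrent one: treat the locations one at a time. So, for full $w$, the support of $M_w$ lies in that of $\Pi_{ab}$. Likewise, the support of $M_a^k$ lies in that of $\Pi_a$ for $k\ge|Q|$. A stochastic matrix whose support lies in that of a 0–1 stochastic matrix equals it. For the labels of cells and walls, this yields
$$
M_a^k=\Pi_a\quad(k\ge|Q|),\qquad \Pi_{a_1}M_w\Pi_{a_2}=\Pi_{a_1}\Pi_{ab}\Pi_{a_2}\quad(w\text{ full}). \tag{8.4}
$$

We also use a geometric fact, which follows by linear algebra applied to each subfamily of $\mathcal H$.

**(G)** There is $C_0\ge1$ such that, for small $\varrho$, any members of $\mathcal H$ passing within $\varrho$ of a point have a common point within $C_0\varrho$ of it.

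If $w$ is the word sampled in $(s,t]$, put $\hat M_{s,t}=\Pi_{\mathsf L(\xi(s))}M_w\Pi_{\mathsf L(\xi(t))}$.

**Lemma 8.3.** *Let $\mathcal A$ be determinate and set $\eta=h^{1/20}$. For either sampler and every policy, the following holds except with probability $Ch^{1/60}$. For all times $0=t_0\le\dots\le t_l=\mathcal T$ with $d(\xi(t_i))\ge\eta$,*
$$
M^h=\prod_{i=1}^l\hat M_{t_{i-1},t_i}.
$$
*Moreover, $\hat M_{t_{i-1},t_i}=\Pi_{t_{i-1},t_i}$ whenever the trajectory stays farther than $\eta$ from all flats of codimension two on $[t_{i-1},t_i]$.*

*Proof.* A contact with $H\in\mathcal H$ is *fresh* if it is the first contact with $H$ after a time at which $d_H(\xi)\ge\eta/C_0$. Successive fresh contacts are stopping times. Fix a full word $z$ over $\{+,-\}$. We require four properties:

1. The oscillation of $\xi^c$ on intervals of length $2\eta^3$ is less than $\eta/C_0$.
2. Every subinterval of $[0,\mathcal T]$ of length $\eta^3$ contains at least $|Q|$ samples.
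3. The events and the times $0,\mathcal T$ are more than $2\eta^3$ apart, and $d(\xi)\ge\eta$ on both sides of each.
4. After every fresh contact $\theta$ with any $H$, consecutive samples in $[\theta,\theta+\eta^3]$ spell $z$ by their sides of $H$.

By Lemma 8.1 and elementary Poisson estimates, properties 1–3 fail with probability at most $C\eta^{1/3}$. They imply that no event follows a contact within time $\eta^3$, and that there are $O(\eta^{-3})$ fresh contacts.

For property 4, let $Y(t)$ be the signed distance from $\xi(\theta)+\xi^c(t)-\xi^c(\theta)$ to $H$. From a zero of $Y$, an attempt lasting $(|z|+2)h$ spells $z$ with conditional probability at least $c$. At its end, $\mathbb E|Y|\le C\sqrt h$.

By time change and the reflection principle, $Y$ started at $y$ avoids zero for time $u$ with probability at most $C(|y|+u)/\sqrt u$. Taking $u=\sqrt h$, a new attempt can start within time $\sqrt h$, except with probability $Ch^{1/4}$. Make $\lceil\log^2h\rceil$ attempts. Unless one of these returns fails, they fit within time $\eta^3$. The failure probability is thus $O(h^{1/4}\log^2h)$ per fresh contact, and $O(h^{1/10}\log^2h)$ in total.

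Now assume 1–4. Each $t_i$ lies in a sojourn longer than $\eta^3$, which contains at least $|Q|$ samples. By (8.4), inserting $\Pi_a$ into this run of $a$ changes nothing. This proves the factorization.

Next, consider an interval $[t_{i-1},t_i]$ as in the second assertion, and a visit $[\tau,g]$ in it to a hyperplane $H$. The far end of each adjacent sojourn is an endpoint of the interval, an event, or a contact with another wall of the same cell. In the last case that wall lies in a different hyperplane. In every case, using (G) in the last one, the far end is at distance at least $\eta/C_0$ from $H$.

So $\tau$ is fresh, and both adjacent sojourns last longer than $2\eta^3$. The word sampled in $[\tau-\eta^3,g+\eta^3]$ is therefore full, and it begins and ends with runs of length at least $|Q|$. By (8.4), its matrix is the product for the preceding cell, the wall and the following cell.

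These enlarged visits are disjoint. Every remaining run is either absorbed by an adjacent factor $\Pi_a$, or lies between two events and has matrix $\Pi_a$. ∎

***Proof* (Theorem 5.3).**

*Case 1.* Some itinerary of the form $(D)$ or $(D,V,D')$ has a matrix with a row $q$ whose largest entry is $\lambda<1$. For $x_0\in D$, Lemma 8.1(a) shows that the set $\Omega_0$ on which $\Pi(\xi)$ equals this matrix has positive probability.

We may assume that $\Phi$ takes values among 0–1 stochastic matrices. By Theorem 4.1,
$$
\limsup_{h\to0}\Pr(\Omega_0\cap\{M^h=\Phi\})\le\sum_{q'}\mathbb E\big[1_{\Omega_0}\Phi(q,q')\,\Pi(\xi)(q,q')\big]\le\lambda\Pr(\Omega_0).
$$
The probability of disagreement therefore has lower limit at least $(1-\lambda)\Pr(\Omega_0)$.

*Upper bound in case 2.* Apply Lemma 8.3 with $l=1$, and Lemma 8.2(a) with $r=\eta$. Both hold for either sampler.

*Lower bound in case 2.* Let $R$ be a ridge that is not erasing, and let $F$ be its flat. Choose a ball $O$ centered on $R$ that meets only hyperplanes containing $F$. Let $O'$ be the concentric ball of half the radius. Condition on having no event in $[0,\mathcal T]$, which costs a constant factor.

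If the trajectory stays in $O$, then $\Pi(\xi)$ does not satisfy (5.1). Indeed, its itinerary can be completed to a loop with matrix $E=\Pi(\xi)X'$, where $X'\in\mathcal M_R$. If $\Pi(\xi)$ satisfied (5.1), then
$$
EXE=\Pi(\xi)(X'X)\Pi(\xi)X'=E\qquad(X\in\mathcal M_R),
$$
and $R$ would be erasing.

Take $x_0$ near the center of $O$. By Lemma 8.2(c), with probability at least $c/\log(1/h)$ the trajectory reaches distance $\sqrt h$ from $F$ at a time $\theta\le\mathcal T/2$, without leaving $O'$.

First take the Poisson sampler and a clock-free policy. Choose $l$ so that every element of $\mathcal M_R$ is represented by a word of length at most $l$. By Lemma 8.1(a), with conditional probability at least $c$, the trajectory does the following. It circles $F$ at least $l$ times during $[\theta,\theta+h]$, spends an interval of length $ch$ in each surrounding cell on each lap, and remains in $O$ until $\mathcal T$.

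Condition on such a trajectory and on the samples outside $[\theta,\theta+h]$. Then $M^h=X_1XX_2$, where $X_1,X_2\in\mathcal M_R$ are fixed and $X$ takes each value in $\mathcal M_R$ with probability at least $c$. If every value gave $\Pi(\xi)$, we would have $\Pi(\xi)=X_1X_2$ and
$$
\Pi(\xi)X\Pi(\xi)=X_1(X_2XX_1)X_2=\Pi(\xi)\qquad(X\in\mathcal M_R),
$$
which was excluded. So an error occurs with conditional probability at least $c$.

Now let $\mathcal A$ be counter-free, with either sampler and any policy. Choose a word $w$ in the labels around $R$ whose matrix has minimal rank in $\mathcal M_R$. With conditional probability at least $c$, the trajectory spells $w$ after $\theta$ and remains in $O$. Then $M^h$ has minimal rank too.

For every $X\in\mathcal M_R$, the map $XM^h$ sends the image of $M^h$ into itself, and does so bijectively by minimality. Counter-freeness makes this permutation the identity. Thus $M^h$ satisfies (5.1), and so $M^h\ne\Pi(\xi)$.

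*Case 3, for either sampler.* For each ridge $R$, fix a loop whose matrix $E_R$ satisfies (5.1).

Let $F$ be a flat of codimension two. A *trial at scale $s$* starts at a stopping time $\theta$ with $d_F(\xi(\theta))=s$. It is *admissible* if the ball of radius $3s$ about the projection of $\xi(\theta)$ on $F$ meets only hyperplanes containing $F$. That projection then lies in a ridge $R$. The trial *succeeds* if there are $\theta\le u<u'$ such that:

- there is no event in $(\theta,u']$, and $s/2<d_F(\xi)<2s$ on $[\theta,u']$;
- $d(\xi(u))$ and $d(\xi(u'))$ are at least $c_1s$;
- $\Pi_{u,u'}=E_R$.

For suitable constants $c_1,c_2>0$, an admissible trial succeeds with conditional probability at least $c_2$. To see this, apply Lemma 8.1(a) to a curve on the circle of radius $s$ around $F$. The curve moves to the middle of the loop's first cell and then follows the loop. Where the loop returns from a wall to the same cell, the curve crosses that wall and crosses back. By (4.2), every path in a thin tube around the curve gives the product $E_R$.

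Let $\eta=h^{1/20}$, and fix $K\ge\max(2,1/c_1)$ large enough for Lemma 8.2(b). Put $s_i=4^iK\eta$ for $1\le i\le m$, where $m$ is maximal with $s_m\le\sqrt\eta/4$.

A *descent* from a stopping time consists of trials started on successively reaching the distances $s_m,\dots,s_1$. An *ascent* uses the order $s_1,\dots,s_m$. Either one is *bad* if all its trials start, are admissible and fail. Each trial is decided before the next starts, and $m\ge c\log(1/\eta)$. So the conditional probability of being bad is at most
$$
(1-c_2)^m\le\eta^\kappa
$$
for some $\kappa\in(0,1/6]$.

Divide $[0,\mathcal T]$ into $\lceil\eta^{-\kappa/2}\rceil$ windows of equal length $\Delta$, and put $\varrho=\Delta^{2/5}$. Then $\sqrt\eta=o(\varrho)$. For each $F$, start a descent at the beginning of every window. Start an ascent whenever $d_F(\xi)$ completes a passage from $[0,\eta]$ to $[K\eta,\infty)$. By Lemma 8.2(b), the expected number of ascents is $O(\log(1/\eta))$.

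Lemmas 8.1–8.3 and a union bound now give $\alpha>0$ such that, except with probability $Ch^\alpha$:

- no ascent or descent is bad, and the conclusion of Lemma 8.3 holds;
- $d(\xi)\ge\sqrt\eta$ at all window endpoints;
- $\xi^c$ oscillates by at most $\varrho$ in each window;
- $d(\xi)>2\varrho$ on both sides of every event;
- the trajectory stays farther than $(4C_0+1)\varrho$ from all flats of codimension at least three.

For instance, the second item fails with probability at most $C\eta^{1/6-\kappa/2}$.

Assume all five items. Call a time *deep* if $\xi$ is then within $\eta$ of a flat of codimension two. In a window without deep times, $\hat M=\Pi$ by Lemma 8.3.

Consider a window with a deep time for $F$. It contains no event, since otherwise $d(\xi)>\varrho$ throughout it. Let $O$ be the ball of radius $4\varrho$ about the projection of the deep point on $F$. By (G) and the last item, $O$ meets only hyperplanes containing $F$. Hence $O\cap F$ lies in one ridge $R$, and the window sees only faces around $R$. No other flat produces a deep time in the window, and all trials for $F$ that start in it are admissible.

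All trials of the descent start before the first deep time of the window, so one succeeds. This gives times $u_1<u_2$ before the first deep time with $\Pi_{u_1,u_2}=E_R$. Similarly, the ascent following the last deep time gives $u_3<u_4$ with $\Pi_{u_3,u_4}=E_R$. These two times precede the end of the window, where $d_F\ge\sqrt\eta>2s_m$. All four times satisfy $d(\xi)\ge\eta$.

Cut the window at these times. Lemma 8.3 gives $\hat M=\Pi$ on every piece except possibly $[u_2,u_3]$. On that piece, both matrices lie in $\mathcal M_R$, by (8.4). Therefore (5.1) gives
$$
\hat M_{u_1,u_2}\hat M_{u_2,u_3}\hat M_{u_3,u_4}=E_R=\Pi_{u_1,u_2}\Pi_{u_2,u_3}\Pi_{u_3,u_4}.
$$
Multiplying over all windows and using (4.2), we obtain $M^h=\Pi(\xi)$. ∎

***Proof* (Corollary 5.4).** The minimal DFA of an LTL formula is counter-free [DG08]. A next-free formula is unaffected by repeating a letter, so $M_a^2=M_a$. Hence $\Pi_a=M_a$ and $S_a=I-M_a$.

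For $a\ne b$, the matrix $e^{-t(S_a+S_b)}$ is the mean of $M_w$ over a word with a Poisson$(2t)$ number of independent uniform letters from $\{a,b\}$. The product $M_{a_1}M_wM_{a_2}$ reduces to an alternating product. Powers of $M_aM_b$ are eventually constant, by counter-freeness. So this product depends only on $a_1,a_2$ once $w$ has enough alternations. Letting $t\to\infty$ proves determinacy, and Theorem 5.3 gives the rates.

Suppose the set of labels around $R$ is $\{a,b\}$, possibly with $a=b$. Some wall around $R$ has these labels, so $E=\Pi_a\Pi_{ab}\Pi_a$ is a loop matrix. By (8.4), $EXE=\Pi_aM_w\Pi_a$ for a full word $w$, and this equals $E$.

Finally, suppose that $\mathcal A$ has no cycles other than self-loops. One full turn around $R$ has matrix $M_w$, where $w$ contains every surrounding label. After $|Q|$ turns, every location has been sent to one fixed by $w$, and hence by each letter of $w$. Thus $E=M_w^{|Q|}$ satisfies $EX=E$ for all $X\in\mathcal M_R$, which implies (5.1). ∎
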